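# When Is Vertical Logistic Regression Privacy-Preserving? A Sharp Batch-Size Threshold without Added Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical logistic regression (VLR), cryptography can hide everything except the gradient that each party needs for its update. Known attacks recover labels from this gradient, and the usual remedy is to add noise. We determine when noise is unnecessary. Suppose the mini-batches are sampled secretly and gradients are released with $\iota$ fractional bits. Take $n$ records with $d$ smooth, well-conditioned features, and a party that holds $d_U=\Theta(d)$ of the features. When $n/(d\iota)$ and $\iota/\log^4 n$ are large, privacy undergoes a sharp transition at the batch size

$$s^*=\frac{d_U\,\iota}{\log_2\big(n/(d\iota)\big)}.$$

Below $(1-o(1))s^*$, the first gradient determines the batch and all its labels. Above $(1+o(1))s^*$, the party's view of ordinary mini-batch gradient descent is $(\epsilon,\delta)$-differentially private for order $n\epsilon^2/(d\log(1/\delta))$ epochs. This holds with high probability over the features, for all labels, and against an adversary who knows every other record. At lower precision, an additional $d\cdot\mathrm{polylog}$ samples per batch suffice. The main tool is a dimension-free smoothness bound for sums of nearly linearly many random vectors.

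**Keywords:** vertical logistic regression, federated learning, differential privacy, secret sampling, phase transition

## 1 Introduction

Information about one person is often held by several organizations that may not pool it. Vertical federated learning lets them train a model together while each keeps its own columns of the data. Its basic instance is vertical logistic regression (VLR) [1]. Party $A$ holds the labels and some features, Party $B$ holds the other features, and a cryptographic protocol gives each party its block of the mini-batch gradient.

No protocol can conceal what its output reveals. Hu et al. [2] therefore treated the protocol as a gradient oracle and asked whether this oracle is private. They showed that $B$ recovers the labels under small initialization if the batch size $s$ is at most its number of features $d_B$. An active attack on the Paillier implementation reaches $s\le 31d_B$. Since enlarging the batch appeared insufficient, they turned to Gaussian noise.

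This leaves two questions. Is there a batch size at which encrypted training is private *without* noise, and if so, what is it? With public batches, as in [2], there is none in the sense of differential privacy (DP): given the initialization, the gradients are deterministic. However, the parties can sample the batch inside the secure computation. The sampling error is then secret, and it might play the role of noise.

There are two obstacles. First, on a fixed dataset the sampled gradient takes finitely many values, and in exact arithmetic these values identify the batch [7, 8]. Privacy must therefore depend on the precision of the output. Second, the natural way to analyze the sampling error is a Gaussian approximation in total variation. In general, such approximations require a batch size that is superlinear in the dimension.

We overcome both obstacles and locate the transition. A batch carries about $s\log_2(n/s)$ bits of entropy, and a party that observes $d_U$ coordinates receives about $d_U\iota$ bits. Privacy begins where the first number overtakes the second. Our contributions are as follows.

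- Below the critical batch size, we show that the first gradient reveals the secret batch and its labels. DP then fails for every $\epsilon$ and every $\delta<s/(4n)$ (Theorem 3.1).
- Above it, we prove that the whole view is private with $\epsilon=O(\sqrt{Tsd\ln(1/\delta)}/n)$ after $T$ iterations (Theorem 4.1). This is the guarantee that Gaussian noise with the variance of the sampling error would give. At high precision the two bounds on the batch size agree, including the leading constant (Corollary 4.2).
- We prove that a sum of $m\ge d\cdot\mathrm{polylog}$ sampled gradients hides shifts of order $\sqrt m$ standard deviations in *every* direction (Lemma 4.5). The proof uses entropy and the Euler–Maclaurin formula instead of a central limit theorem.
- We show that the bound on $\epsilon$ is optimal up to a factor $O(\sqrt{\ln(1/\delta)})$ for an observer of the full gradient (Theorem 5.1).

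Section 2 sets up the model. Sections 3 and 4 treat the two sides of the threshold, and Section 5 bounds the number of private epochs. Section 6 concludes.

### 1.1 Related Works

**Privacy Leakage of Vertical Federated Learning.** The passive attacks with recovery guarantees in [2, 3, 4] solve a linear system, and they need the batch to be no larger than the attacker's dimension. Liu et al. [3] also attack larger batches empirically. Tan et al. [4] proposed hiding the batch inside a larger set as a defense, and argued its security from the cost of enumerating batches. Formal DP guarantees in the vertical setting have relied on added noise; see [5, 6] for recent examples.

**Privacy without Added Noise.** Hyland and Tople [9] studied the intrinsic privacy of SGD experimentally. Elkordy et al. [10] bounded the mutual information leaked by aggregated gradients and asked about DP. The two closest results are the following.

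- Zhang et al. [7] prove DP when the sampling weights are Gaussian. They observe that the finite support of ordinary sampling obstructs it.
- Liu, Wang and Xia [8] prove smoothed DP for sampled histograms over a finite domain in which every value has probability bounded below. They also show that exact sampled averages of continuous data are not private. Like them, we let the data be random but known to the adversary. Our per-sample gradients, however, are almost surely all distinct at initialization.

Noiseless and coupled-worlds privacy [11, 12] rely on the adversary's uncertainty about the other records. We assume no such uncertainty.

**Proof Techniques.** The comparison of entropy with output length is familiar from random subset sums [13]. We use the majorant principle and the Halász–Montgomery large-values argument [14], the entropy method for random walks [15], and integration by parts after splitting off a smooth component [16]. The composition argument follows [17].

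## 2 Preliminaries

### 2.1 (Vertical) Logistic Regression with Secret Batches

The dataset is $D=\{(x_j,y_j)\}_{j\in[n]}$, where $x_j\in\mathbb R^d$, $d\ge2$, $\|x_j\|\le1$ and $y_j\in\{\pm1\}$. The gradient on one record is $g(\theta;x,y)=f(\theta^\top x,y)\,x$. We allow the exact logistic gradient and the Taylor and minimax approximations considered in [2]:

$$f(z,y)=y\big(\mathrm{sig}(yz)-1\big),\qquad \frac{z-2y}{4},\qquad\text{or}\qquad -0.004z^3+0.197z-\frac y2,$$

where $\mathrm{sig}(z)=1/(1+e^{-z})$. In all three cases,

$$f(0,y)=-y/2,\qquad f(z,-1)-f(z,1)=1. \tag{1}$$

The parameter lies in a closed convex set $\Theta$ inside the ball of radius $R$. We take $\Theta$ to be a product over the parties, so that the projection $\Pi_\Theta$ is a local operation. Let $G\ge1$ bound $|f|$ and $|\partial_zf|$ on $[-R,R]$. For the exact gradient, $G=1$ works for every $R$.

**Mini-batch Gradient Descent.** For an integer $\iota\ge1$, write $\lfloor z\rfloor_\iota=2^{-\iota}\lfloor2^\iota z\rfloor$, applied coordinatewise. Fix $\theta_0\in\Theta$, step sizes $0\le\eta_t\le n$, and $s\le n$.

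> **Algorithm 1 (Secret-batch MGD).** For $t=1,\dots,T$:
>
> 1. Draw $j_1,\dots,j_s$ independently and uniformly from $[n]$, and reveal them to no one.
> 2. Compute $\nabla_t=\big\lfloor\frac1s\sum_{l}g(\theta_{t-1};x_{j_l},y_{j_l})\big\rfloor_\iota$, and give each party its own coordinates.
> 3. Set $\theta_t=\Pi_\Theta(\theta_{t-1}-\eta_t\nabla_t)$.

The run lasts $Ts/n$ epochs.

**Data Assumption.** The vectors $x_1,\dots,x_n$ are independent, and there is a constant $\Lambda\ge1$ with the following properties. For every $j$ and every two-dimensional subspace, the projection $v$ of $\sqrt d\,x_j$ onto that subspace has a density which

- is at most $\Lambda e^{-\|v\|/\Lambda}$, and
- has total variation at most $\Lambda$ along every line through the origin.

We also require $R\le\Lambda\sqrt d$. The labels are arbitrary and may depend on all the features.

Centered log-concave laws on the unit ball whose covariance eigenvalues are $\Theta(1/d)$ satisfy the two conditions (see [18]), as do their mixtures. Examples are the uniform laws on the ball and on the inscribed cube.

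Throughout, $C$ and $c$ denote positive constants that depend only on $\Lambda$ and $G$ and may change from line to line. We write $N$ for an independent standard Gaussian vector.

### 2.2 Threat Model

**Passive Adversarial Model.** The adversary is an honest-but-curious party or coalition that owns a nonempty set $U\subseteq[d]$ of $d_U$ coordinates. Its *view* is $(\nabla_1^U,\dots,\nabla_T^U)$. It has unlimited computing power. Any number of parties is allowed, and $U=[d]$ corresponds to publishing the whole trajectory.

**Adversary's Objective.** A *neighbor* $D'$ of $D$ replaces one record by an arbitrary pair $(x,y)$ with $\|x\|\le1$. The adversary knows both datasets and tries to tell which was used. Two laws $P,P'$ are *$(\epsilon,\delta)$-indistinguishable* if $P(E)\le e^\epsilon P'(E)+\delta$ and $P'(E)\le e^\epsilon P(E)+\delta$ for all events $E$.

**Publicly Available Information.** The initialization, step sizes and precision are public. Each sampled index can be generated as a sum modulo $n$ of private uniform shares. Generic secure computation then realizes the oracle, and our guarantees become computational ones in the sense of [19].

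Finally, put

$$\ell=\log_2\frac{n}{d\iota},\qquad s^*=\frac{d_U\iota}{\ell}.$$

## 3 Label Recovery below the Critical Batch Size

Secret sampling does not help when the gradient has enough bits to identify the batch. The next theorem uses a bound on the joint density, which the log-concave examples also satisfy [18].

**Theorem 3.1.** *Let $\theta_0=0$ and $n\ge4$. Suppose each $x_j^U$ has density at most $(\Lambda d)^{d_U}$, and*

$$s\log_2\frac{6en}{s}\le d_U\big(\iota-\log_2(4\Lambda ds)\big)-4\log_2n. \tag{2}$$

*With probability at least $1-n^{-2}$ over the features, the following hold for every labeling.*

1. *From $\nabla_1^U$ and its own features, the adversary recovers the first batch and all its labels with probability at least $1-n^{-2}$. Otherwise it abstains.*
2. *If $D'$ flips any one label, the two views are not $(\epsilon,\delta)$-indistinguishable for any finite $\epsilon$ and any $\delta<s/(4n)$.*

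*Proof.* Let $z_j$ be $y_j$ times the multiplicity of $j$ in the batch. By (1),

$$\nabla_1^U=\Big\lfloor-\frac1{2s}\sum_jz_jx_j^U\Big\rfloor_\iota.$$

The adversary lists all $z'\in\mathbb Z^n$ with $\|z'\|_1=s$ that are consistent with this value. It answers only if the list has one element. Since $z$ is on the list, it never errs.

Fix the batch. As the labels vary, $z$ takes at most $2^s$ values. There are at most $\binom{2n+s-1}{s}\le(3en/s)^s$ candidates $z'$. If $z'\ne z$ is consistent, then $\sum_j(z_j-z'_j)x_j^U$ lies in a fixed cube of side $4s2^{-\iota}$. Conditioning on all features but one with $z_j\ne z_j'$ bounds the probability of this event by $(4\Lambda ds2^{-\iota})^{d_U}$.

By (2) and a union bound, the probability that some labeling causes abstention is at most $n^{-4}$. Markov's inequality gives the first claim.

For the second claim, suppose $D'$ flips $y_i$. Consider the event that the adversary answers with $y_iz_i>0$. It has probability zero under $D'$, and at least $s/(2n)-n^{-2}\ge s/(4n)$ under $D$. ∎

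## 4 Privacy Analysis above the Critical Batch Size

**Theorem 4.1.** *There is a constant $C_0=C_0(\Lambda,G)$ with the following property. Let $0<\delta\le1/3$, $0<\epsilon\le\ln(1/\delta)$ and $L=\lceil\ln(nT/\delta)\rceil$. Suppose that*

$$n\ge C_0d\iota,\qquad \Big(1+\frac{C_0}{\ell}\Big)s^*+C_0dL^3\le s\le n, \tag{3}$$

*and that the number of epochs satisfies*

$$\frac{Ts}{n}\le\frac{n\epsilon^2}{C_0\,d\ln(1/\delta)}. \tag{4}$$

*Then, with probability at least $1-\delta$ over the features, the following holds for every labeling and every neighbor $D'$ of $D$: the views under $D$ and $D'$ are $(\epsilon,\delta)$-indistinguishable.*

In particular, once such features are fixed, the view satisfies worst-case label DP.

**Corollary 4.2 (Sharp threshold).** *Let $d_U\ge d/\Lambda$, $T\le n^\Lambda$ and $\delta=n^{-2}$. Suppose $n/(d\iota)\to\infty$ and $\iota/\ln^4n\to\infty$. For each fixed $a\in(0,1)$ and all large $n$, condition (2) holds if $s\le(1-a)s^*$, and condition (3) holds if $(1+a)s^*\le s\le n$.*

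*Proof.* We have $\ell\to\infty$ and $dL^3=o(s^*)$, which gives the second statement. The left side of (2) increases with $s$. At $s=(1-a)s^*$ it equals $(1-a)s^*(\ell+\log_2\ell+O(1))=(1-a+o(1))d_U\iota$. The right side is $(1-o(1))d_U\iota$. ∎

The proof of Theorem 4.1 works at two scales. The low-order bits of the gradient are so well mixed that adding a tiny Gaussian would barely change the output law. That Gaussian is much too small to hide a record, but it lets us differentiate densities. We then show that the sampling error hides a record at the large scale.

We assume (3) for the rest of this section. The constant $C_0$ is chosen last.

### 4.1 Regularity of the Gradients

For a given $\theta$, let $\mu$ be the uniform law on the $n$ vectors $g(\theta;x_j,y_j)$. Let $\bar\mu$ be the uniform law on the $2n$ vectors $g(\theta;x_j,\pm1)$. Denote their characteristic functions by $\varphi$ and $\bar\varphi$. The law $\bar\mu$ does not depend on the labels, and $\mu\le2\bar\mu$. We write $\mu'$ for the counterpart of $\mu$ under $D'$.

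Let $\sigma=C/\sqrt d$, with the constant supplied by Lemma 4.3(a). We use the following parameters.

- $\zeta=e^{-2L}$ and $\tau=\zeta\sigma/\sqrt d$.
- $\iota_0=O(L)$ is the least integer with $2^{-\iota_0}\le\zeta\tau/(GTn^3)$.
- $\iota_i=\max\{\iota,\iota_0\}$ for $i\in U$, and $\iota_i=\iota_0$ for $i\notin U$.
- $\rho_i=s2^{-\iota_i}$ and $Q(z)=(\lfloor z_i/\rho_i\rfloor)_{i\in[d]}$. The level sets of $Q$ are called *cells*.
- $K=\lceil10d/\zeta\rceil$, $\Gamma=\mathrm{diag}(\rho_i/K^2)$ and $\Omega=n^2K^2/\min_i\rho_i$.

Applied to a batch sum, $Q$ retains all the observed bits and only $O(L)$ bits of each hidden coordinate. Note that $\rho_i\le\tau\le\sigma$, $\Omega\ge n^2/\tau$ and $\ln\Omega\le C(\iota+L)$.

**Lemma 4.3.** *There are a constant $\kappa\in(0,1)$ and numbers $\xi_0=n^C$ and $\gamma=C\sqrt{d(\iota+L)/n}\in[n^{-1/2},1/100]$ such that the following hold with probability at least $1-\delta$. For every labeling, for $D$ and all its neighbors, and for every $\theta\in\Theta$:*

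*(a) $\mu$ is supported in the ball of radius $G$, and $\mathrm{Cov}(\mu)\preceq\sigma^2I$;*

*(b) $|\bar\varphi(\xi)|\le\gamma$ for $\xi_0\le\|\xi\|\le2\Omega$;*

*(c) $1-|\varphi(\xi)|\ge\kappa\min\{1,\sigma^2\|\xi\|^2\}$ for $\|\xi\|\le\Omega$.*

The proof is in Appendix A.1. From now on the features are fixed and satisfy (a)–(c).

### 4.2 Analysis of the Low-Order Bits

**Lemma 4.4.** *Let $S$ be a sum of $s-1$ independent vectors, each with law $\mu$ or $\mu'$. For every $x\in\mathbb R^d$,*

$$\mathrm{TV}\big(Q(x+S),\,Q(x+S+\tau N)\big)\le6\zeta.$$

*Proof.* **Step 1: the sum avoids cell boundaries.** The function $K^{-2}|\sum_{j=0}^{K-1}e^{2\pi \mathrm{i}jv}|^2$ exceeds $1/3$ when $v$ is within $1/(2K)$ of an integer. Take its expectation at $v=(x+S)_i/\rho_i$. The nonzero frequencies that occur have norm in $[1/\sigma,\Omega]$. By (c), the probability that $v$ is this close to an integer is at most $3/K+3(1-\kappa)^{s-1}$. Also $\Pr[|N_i|>K/2]\le4/K^2$. Summing over the coordinates gives, for every $x$,

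$$\Pr[Q(x+S)\ne Q(x+S+\Gamma N)]\le\zeta. \tag{5}$$

**Step 2: high frequencies are negligible.** Let $w(\xi)=e^{-\|\Gamma\xi\|^2}$. We claim that for any constant $C_1$, if $C_0$ is large enough, then

$$\int_{\|\xi\|\ge1/\sigma}|\varphi|^{2(s-1)}w\le e^{-C_1dL}. \tag{6}$$

We have $\int w\le\int\sqrt w\le2^{d_U\iota}e^{CdL}$. Consequently $\int_{\|\xi\|>\Omega}w\le e^{-n^4/2}\int\sqrt w\le e^{-n}$.

Put $\lambda=\ln(1/\gamma^2)$, $m=\lceil d_U\iota\ln2/\lambda\rceil$ and $m'=s-1-m$. If $\iota\le L$, then $m\le dL+1$. Otherwise $\lambda\ge\ell\ln2-C$. In both cases (3) gives

$$m'\ge6m/\lambda+C_0dL/2. \tag{7}$$

The integral $\int|\varphi|^{2m}w$ is the expectation of the nonnegative function $\hat w$ at a signed sum of $2m$ independent draws from $\mu$. Since $\mu\le2\bar\mu$, part (b) yields

$$\int|\varphi|^{2m}w\le4^m\int|\bar\varphi|^{2m}w\le4^m\Big((2\xi_0)^d+\gamma^{2m}\!\int w+1\Big)\le4^me^{CdL}. \tag{8}$$

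To remove the factor $4^m$, consider $\mathcal T=\{\xi:\|\xi\|\le\Omega,\ |\varphi(\xi)|^2\ge4\gamma\}$. Let $\xi_1,\dots,\xi_k\in\mathcal T$ have pairwise distances at least $\xi_0$. Choose unimodular $\omega_j$ with $\omega_j\varphi(\xi_j)=|\varphi(\xi_j)|$. By Cauchy–Schwarz and (b),

$$4\gamma k^2\le\Big|\mathbb E_\mu\sum_j\omega_je^{\mathrm i\langle\xi_j,X\rangle}\Big|^2\le2\,\mathbb E_{\bar\mu}\Big|\sum_j\omega_je^{\mathrm i\langle\xi_j,X\rangle}\Big|^2\le2k+2\gamma k^2.$$

Thus $k\le1/\gamma\le\sqrt n$. A maximal separated set shows that $\mathrm{vol}(\mathcal T)\le\sqrt n(2\xi_0)^d\le e^{CdL}$. Using (c) on $\mathcal T$ and (8) outside it, the integral in (6) is at most

$$e^{CdL}(1-\kappa)^{2m'}+(4\gamma)^{m'}4^me^{CdL}+e^{-n}.$$

Since $4\gamma\le e^{-\lambda/4}$ and $\ln4<6/4$, inequality (7) proves (6). The same bound holds for $\mu'$. The characteristic function $\varphi_S$ of $S$ therefore satisfies $\int_{\|\xi\|\ge1/\sigma}|\varphi_S|^2w\le2e^{-C_1dL}$.

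**Step 3: small shifts are invisible.** Let $E$ be a union of cells and put $F(x)=\Pr[x+S\in E]$. We show that

$$|F(x)-F(x')|\le2\|x-x'\|/\sigma+4\zeta. \tag{9}$$

We may assume $\|x-x'\|\le\sigma$. Delete the cells of $E$ that miss the ball of radius $sG+\sigma$ around $x$. This preserves $F(x)$ and $F(x')$, and leaves $\mathrm{vol}(E)\le e^{CdL}$.

By (5), $F_\Gamma(z)=\Pr[z+S+\Gamma N\in E]$ is within $\zeta$ of $F(z)$. Write $F_\Gamma$ as a Fourier integral. By Cauchy–Schwarz and Plancherel, the frequencies $\|\xi\|\ge1/\sigma$ contribute at most $(2\,\mathrm{vol}(E)e^{-C_1dL})^{1/2}$, uniformly in $z$. This is at most $\zeta$ for large $C_1$.

The remaining part is bounded by $2$ and has spectrum in the ball of radius $1/\sigma$. By Bernstein's inequality for band-limited functions, it is $2/\sigma$-Lipschitz. This proves (9).

Finally, set $x'=x+\tau N$ in (9) and use $\mathbb E\|\tau N\|\le\zeta\sigma$. ∎

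### 4.3 Analysis of the High-Order Bits

Inequality (9) only hides shifts much smaller than $\sigma\asymp d^{-1/2}$, whereas one record shifts the sum by a constant. The next lemma gains the full square root of the number of summands.

**Lemma 4.5.** *Let $CdL^2\le m_1\le n$, and let $X_1,X_2,\dots$ be independent with law $\mu$. The density $p^\star$ of $X_1+\dots+X_{m_1}+\tau N/\sqrt{16L}$ satisfies*

$$\|\partial_up^\star\|_1\le\frac{C}{\sigma\sqrt{m_1}}\qquad\text{for every unit vector }u.$$

*Proof.* Set

$$k=\Big\lceil\log_2\frac{n\sigma}{\tau}\Big\rceil=O(L),\quad m=\Big\lfloor\frac{m_1-k}{4k}\Big\rfloor,\quad m'=2km\ge\frac{m_1}4,\quad \tau_0=\frac{\tau}{\sqrt{16L(2k+1)}}\ge\frac\tau{\sqrt n}.$$

Let $p$ be the density of $X_1+\dots+X_m+\tau_0N$, and let $\mathfrak n$ be that of $\tau_0N$. Products and powers of measures and densities denote convolutions. Then $p^\star=p^{2k}\mu^{m'+k+j}\mathfrak n$ for some $j\ge0$.

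For a signed measure $M$, let $\|M\|$ be its total variation norm, and write $(M\star F)(x)=\int F(x+z)\,M(dz)$. Let $X,X'$ be independent draws from $\mu$, and put $H=X-X'$.

**Step 1: smoothness along most sample differences.** Let $Y=X_1+\dots+X_{m+1}+\tau_0N$. Independence and the Gaussian entropy bound give

$$I(X_{m+1};Y)\le\frac{I(X_1,\dots,X_{m+1};Y)}{m+1}\le\frac{d}{2(m+1)}\ln\Big(1+\frac{(m+1)\sigma^2}{\tau_0^2}\Big)\le\frac{CdL}{m}.$$

Let $\psi(z)=\sqrt{p(z)}$, and let $\nu$ be the probability measure $(2\pi)^{-d}|\hat\psi(\xi)|^2d\xi$. If $p_Y$ is the density of $Y$, then

$$\beta:=\int(1-|\varphi|^2)\,d\nu=\tfrac12\mathbb E\|\psi(\cdot-X)-\psi(\cdot-X')\|_2^2\le\mathbb E\|\psi(\cdot-X)-\sqrt{p_Y}\|_2^2\le I(X_{m+1};Y).$$

The first inequality holds because the mean minimizes expected squared distance. The second compares squared Hellinger distance with relative entropy. A large constant in the hypothesis on $m_1$ gives $\beta\le2^{-11}\kappa^2$.

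The Gaussian summand gives $\int\|\xi\|^2d\nu=\|\nabla\psi\|_2^2\le d/(4\tau_0^2)$. Hence $\nu(\|\xi\|>\Omega)\le2^{-11}$. Together with (c), this shows that $\nu(\|\xi\|\ge1/\sigma)\le2^{-10}$.

Let $\psi_0$ be the $L^2$ projection of $\psi$ onto the frequencies $\|\xi\|<1/\sigma$. It is real and smooth. Define

$$p_1(z)=\psi_0(z)^2,\qquad p_2=p-p_1,\qquad J(v)=4\|\partial_v\psi_0\|_2^2.$$

Then $\|p_1\|\le1$, $\|p_2\|\le2\|\psi-\psi_0\|_2\le1/16$, and $\|\partial_vp_1\|\le\sqrt{J(v)}\le2\|v\|/\sigma$. By (a) and (c),

$$\mathbb EJ(H)\le8\int_{\|\xi\|<1/\sigma}\sigma^2\|\xi\|^2d\nu\le8\beta/\kappa.$$

So the event $\mathcal G=\{J(H)\le1\}$ has probability at least $1-\kappa/8$.

**Step 2: extracting smooth factors.** For $0\le r\le k$, put

$$M_r=\sum_{l=k}^{2k}\binom{2k}{l}p_1^{\,l-r}p_2^{\,2k-l}.$$

We claim that

$$M_0=p_1^rM_r,\qquad\|p^{2k}-M_0\|\le4^{-k},\qquad\|M_r\|\le2^{r+1}. \tag{10}$$

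The first statement is immediate. Extending the sum down to $l=r$ changes it by at most $4^k16^{-k}$ in norm. For $r=0$ the extended sum is $p^{2k}$. For $r\ge1$ it equals

$$\sum_{a=0}^{2k-r}\binom{a+r-1}{a}p_2^a\,p^{2k-r-a}.$$

This polynomial identity follows by classifying words of length $2k$ in $p_1,p_2$ according to the position of the $r$-th letter $p_1$. The displayed sum has norm at most $(16/15)^r$, which proves (10).

**Step 3: from differences to derivatives.** Fix a measurable $F$ with $|F|\le1$. Put $\Phi_0=\mu^{m'}\star F$ and $\Phi_F=M_0\star\Phi_0$. The conditional expectations of $F(x+X_1+\dots+X_{m'+1})$ given the individual summands are orthogonal after centering. Their variances therefore sum to at most $1$. Hence $\Delta(x)=\Phi_0(x+X)-\Phi_0(x+X')$ satisfies

$$\mathbb E\,\Delta(x)^2\le2/m'\qquad\text{for every }x. \tag{11}$$

Fix $x$ and let $\chi(a)=\Phi_F(x+X'+aH)$. The Euler–Maclaurin formula, with Bernoulli polynomials $B_r$, reads

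$$\chi'(0)=\sum_{r=0}^{k-1}\frac{B_r(0)}{r!}\big(\chi^{(r)}(1)-\chi^{(r)}(0)\big)+(-1)^k\int_0^1\frac{B_{k-1}(a)}{(k-1)!}\chi^{(k)}(a)\,da.$$

We use the standard bound $\sup_{[0,1]}|B_r|/r!\le4\cdot6^{-r}$. By (10),

$$\chi^{(r)}(1)-\chi^{(r)}(0)=(-1)^r\big(((\partial_Hp_1)^rM_r)\star\Delta\big)(x).$$

Insert $\partial_Hp_1(z)=2\psi_0(z)\,\partial_H\psi_0(z)$ and apply Cauchy–Schwarz in all the convolution variables. This gives

$$|\chi^{(r)}(1)-\chi^{(r)}(0)|^2\le J(H)^r\,\|M_r\|\int\Delta(x+z)^2\,(p_1^r|M_r|)(dz).$$

The measure $p_1^r|M_r|$ does not depend on $X$ or $X'$. By (11), the expectation of the left side over $\mathcal G$ is therefore at most $2\|M_r\|^2/m'$. On $\mathcal G$ we also have $|\chi^{(k)}|\le\|M_k\|$. Minkowski's inequality now yields

$$\Big(\mathbb E\big[\mathbf 1_{\mathcal G}\langle\nabla\Phi_F(x+X'),H\rangle^2\big]\Big)^{1/2}\le12\sqrt{2/m'}+48\cdot3^{-k}\le\frac{65}{\sqrt{m'}}. \tag{12}$$

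**Step 4: all directions.** Call $X'$ *good* if $\Pr[\mathcal G^c\mid X']\le\kappa/4$. This happens with probability at least $1/2$. For good $X'$ and any unit vector $u$, part (c) gives

$$\kappa\le\mathbb E_X\big[1-\cos(\langle u,H\rangle/\sigma)\big]\le\frac{\mathbb E_X[\mathbf 1_{\mathcal G}\langle u,H\rangle^2]}{2\sigma^2}+\frac\kappa2.$$

Take $u$ parallel to $\nabla\Phi_F(x+X')$, which does not depend on $X$. Then (12) implies

$$\mathbb E\big[\mathbf 1_{X'\text{ good}}\|\nabla\Phi_F(x+X')\|\big]\le A:=\frac{65}{\sigma\sqrt{\kappa m'}}.$$

Let $b_l=\sup_{F,x}\|\nabla(\mu^l\star\Phi_F)(x)\|$. Since $\mu^l\star\Phi_F=\Phi_{\mu^l\star F}$, averaging over one more draw $X'$ gives $b_{l+1}\le A+b_l/2$. Also $b_0\le(2/\sigma)\|M_1\|\le8/\sigma$. Hence $b_k\le C/(\sigma\sqrt{m'})$.

Finally, replace $p^{2k}$ by $M_0$ in $p^\star$. In the error term, put the derivative on $\mathfrak n$. We obtain

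$$\|\partial_up^\star\|_1\le b_k+4^{-k}/\tau_0\le C/(\sigma\sqrt{m_1}).\qquad∎$$

### 4.4 Privacy Guarantee for the Whole Run

DP also requires control of rare events. For probability laws $P,P'$, define

$$\mathsf d(P,P')=\sup_{E}\ \sup_{1\le q\le L}\ \frac1{\sqrt q}\left|\ln\frac{P(E)+e^{-q}}{P'(E)+e^{-q}}\right|.$$

This is a metric, and $\mathsf d\le e^L\,\mathrm{TV}$. Randomized post-processing does not increase it, because the defining inequalities extend from events to $[0,1]$-valued functions by integrating over level sets. The next two lemmas are proved in Appendix A.2.

**Lemma 4.6.** *Let $Y$ be a sum of $16L$ independent vectors with a common smooth density $p^\star$. Suppose $\|\partial_up^\star\|_1\le1/(4a)$ for a unit vector $u$. Then, for all real $b$,*

$$\mathsf d(Y,Y+bu)\le\frac{C|b|}{a\sqrt L}+2e^{-L}.$$

**Lemma 4.7.** *Let $1/n\le h\le1/(4\sqrt L)$. Consider two discrete processes of length $T$ whose conditional laws after any common history are within $\mathsf d$-distance $h$. They are $(\epsilon',\delta/2)$-indistinguishable with $\epsilon'=C\big(Th^2+h\sqrt{T\ln(1/\delta)}\big)$.*

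*Proof of Theorem 4.1.* **One shift.** Let $S$ be as in Lemma 4.4, and let $\|x\|,\|x'\|\le G$. At least half of the summands of $S$ have the same law. From these, form $16L$ blocks of size $m_1=\lfloor(s-1)/(32L)\rfloor$, and divide the Gaussian $\tau N$ equally among the blocks.

By Lemma 4.5, we may apply Lemma 4.6 with $a=c\sigma\sqrt{m_1}$. Adding the unused summands and applying $Q$ is post-processing. Lemma 4.4 then removes the Gaussian at both $x$ and $x'$. Therefore

$$\mathsf d\big(Q(x+S),Q(x'+S)\big)\le\frac{C}{\sigma\sqrt s}+14e^{-L}\le h_0:=C\sqrt{d/s}. \tag{13}$$

By (3), $h_0\sqrt L\le1/8$.

**One iteration.** Let $P_\theta$ and $P'_\theta$ be the laws of $Q(\text{batch sum})$ under $D$ and $D'$. Change the $s$ draws from $\mu$ to $\mu'$ one at a time. In one such change, let $S$ be the sum of the other draws. Fix $E$ and $q$, and put $F(x)=\Pr[Q(x+S)\in E]+e^{-q}$.

By (13), the values of $F$ on the ball of radius $G$ lie in $[F_*,e^{h_0\sqrt q}F_*]$, where $F_*$ is their infimum. The laws $\mu$ and $\mu'$ differ by moving one atom of mass $1/n$. Thus $\mathbb E_\mu F$ and $\mathbb E_{\mu'}F$ are both at least $F_*$, and they differ by at most $2h_0\sqrt q\,F_*/n$. Summing over the $s$ changes gives

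$$\mathsf d(P_\theta,P'_\theta)\le h:=2h_0s/n=C\sqrt{sd}/n\qquad\text{for all }\theta\in\Theta. \tag{14}$$

**An auxiliary run.** Start from $\tilde\theta_0=\theta_0$. At iteration $t$, draw $\tilde Y_t\sim P_{\tilde\theta_{t-1}}$. Update $\tilde\theta$ as in Algorithm 1, using the gradient with coordinates $\lfloor2^{-\iota_i}\tilde Y_{t,i}\rfloor_\iota$. Under $D'$, use $P'$ instead.

The state $\tilde\theta_t$ is a function of $\tilde Y_1,\dots,\tilde Y_t$. By (4), (14), Lemma 4.7 and $\epsilon\le\ln(1/\delta)$, the two auxiliary runs are $(\epsilon,\delta/2)$-indistinguishable.

**Comparison with the real run.** On a common batch, the gradient sums at $\theta$ and $\tilde\theta$ differ by at most $sG\|\theta-\tilde\theta\|$. Add $\tau N$ to both sums, using Lemma 4.4 conditionally on one draw. This shows that

$$\mathrm{TV}(P_\theta,P_{\tilde\theta})\le12\zeta+sG\|\theta-\tilde\theta\|/\tau. \tag{15}$$

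Let $Y_t=Q(\text{batch sum})$ in the real run, and couple $Y_t$ with $\tilde Y_t$ optimally at each step. If they agree, the two gradients agree on $U$ and differ by at most $2^{-\iota_0}$ in each other coordinate. Projection is nonexpansive. So until the first disagreement, $\|\theta_t-\tilde\theta_t\|\le Tn\sqrt d\,2^{-\iota_0}$, and the right side of (15) is at most $13\zeta$.

The real and auxiliary views are therefore within total variation $13T\zeta$, under either dataset. Since $(1+e^\epsilon)\,13T\zeta\le\delta/2$, the real views are $(\epsilon,\delta)$-indistinguishable. ∎

**Remark 4.8.** DP-SGD with Gaussian noise of variance $v$ per coordinate of the batch sum has $\epsilon$ of order $(s/n)\sqrt{T\ln(1/\delta)/v}$ [20]. The sampling error has $v\asymp s/d$, and substituting this value gives (4). Above the threshold, sampling error is thus as protective as Gaussian noise of the same variance, up to a constant.

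## 5 A Limit on the Number of Private Epochs

**Theorem 5.1.** *Let $U=[d]$, and let $D'$ flip the label $y_i$. Suppose Lemma 4.3(a) holds for both datasets and $2^{-\iota}\le\|x_i\|/(4n\sqrt d)$. If the views are $(\epsilon,\delta)$-indistinguishable with $\epsilon\le1$, then*

$$\epsilon+\sqrt\delta\ge c\min\big\{1,\ \|x_i\|\sqrt{Tsd}/n\big\}.$$

*Proof.* The view determines every $\theta_t$. Put $u=y_ix_i/\|x_i\|$ and $\Delta=Ts\|x_i\|/n$. Consider the statistic

$$W=s\sum_{t=1}^T\Big\langle u,\ \nabla_t-\frac1n\sum_jg(\theta_{t-1};x_j,y_j)\Big\rangle,$$

where the inner sum uses the labels of $D$. Under $D$, this is a martingale of variance at most $Ts\sigma^2$, plus a rounding error of size at most $\Delta/4$. By (1), under $D'$ it has the same form with an additional drift $\Delta$.

Let $P,P'$ be the laws of the view. Indistinguishability gives $|P-P'|\le(e^\epsilon-1)\min\{P,P'\}+r$ pointwise, where $0\le r\le P+P'$ and $\sum r\le2\delta$. Hence $\sum(P-P')^2/(P+P')\le C(\epsilon^2+\delta)$. By Cauchy–Schwarz,

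$$\Delta/2\le\mathbb E'W-\mathbb EW\le C(\epsilon+\sqrt\delta)\big(\sigma\sqrt{Ts}+\Delta\big).$$

The claim follows from $\sigma=C/\sqrt d$. ∎

For records of constant norm and $\delta\le n^{-2}$, condition (4) is therefore optimal up to a factor $O(\ln(1/\delta))$ at small $\epsilon$.

## 6 Conclusion

With secret batches, the privacy of VLR is governed by the comparison between the entropy of a batch and the bit length of the observed gradient. Below the threshold, one gradient exposes every label in its batch. Above it, ordinary mini-batch gradient descent is differentially private at the rate of the Gaussian mechanism.

The guarantee concerns passive adversaries, independent sampling with replacement, and features satisfying the Data Assumption. It does not cover discrete features, random reshuffling, or the active attack of [2]. The constants are not optimized, and at ordinary machine precision the term $dL^3$ dominates (3). The attack of Section 3 uses exhaustive search, so it remains open whether computational privacy survives below $s^*$.

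## A Omitted Proofs from Section 4

### A.1 Proof of Lemma 4.3

**Covariance.** The Data Assumption gives $\mathbb Ex_jx_j^\top\preceq(C/d)I$. The matrix Chernoff bound [21] states that

$$\Pr\Big[\lambda_{\max}\Big(\sum_jx_jx_j^\top\Big)\ge b\Big]\le d\,2^{-b}\qquad\text{for }b\ge2e\,\lambda_{\max}\Big(\sum_j\mathbb Ex_jx_j^\top\Big).$$

Take $b=Cn/d$. The failure probability is at most $e^{-2L}$. Replacing a record adds at most $1\le n/d$ to the largest eigenvalue. Since $|f|\le G$, part (a) follows, with a constant that does not depend on $\Omega$.

**Decay in expectation.** Fix $y$ and let $f_1(z)=\partial_z(zf(z,y))$. The real line splits into finitely many intervals on which $f_1$ is monotone. Moreover, for some finite set $Z\not\ni0$,

$$|f_1(z)|\ge c\,e^{-|z|}\min\{1,\mathrm{dist}(z,Z)\}^3. \tag{16}$$

For the two approximations, both facts hold because $f_1$ is a polynomial of degree at most three with $f_1(0)\ne0$. For the exact gradient with $y=1$,

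$$f_1=(\mathrm{sig}(z)-1)(1-z\,\mathrm{sig}(z)),\qquad f_1'=\mathrm{sig}(z)\,\mathrm{sig}(-z)\,(2-z\tanh(z/2)).$$

Here $f_1'$ has two zeros. The factor $1-z\,\mathrm{sig}(z)$ is at least $1$ for $z\le0$, and has derivative at most $-1/2$ for $z\ge0$. This gives (16). The case $y=-1$ follows by reflection.

We claim that, with $\omega=\|\xi\|/\sqrt d$,

$$\big|\mathbb E\,e^{\mathrm i\langle\xi,g(\theta;x_j,y)\rangle}\big|\le C\omega^{-c}. \tag{17}$$

We may assume $\omega$ is large. Project $\sqrt d\,x_j$ onto a plane containing $\theta$ and $\xi$, and let $p$ be the resulting density. Use polar coordinates $rv$ with $\|v\|=1$. Put $u=\xi/\|\xi\|$ and $\lambda_v=\theta^\top v/\sqrt d$, so that $|\lambda_v|\le\Lambda$. The phase is $\omega\langle u,v\rangle\,rf(\lambda_vr,y)$, and its radial derivative is $\omega\langle u,v\rangle f_1(\lambda_vr)$.

Let $\alpha=\omega^{-1/8}$ and $r_0=\Lambda^{-1}\ln(1/\alpha)$. Discard three regions.

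- The region $r>r_0$ has probability at most $C\alpha^c$.
- The directions with $|\langle u,v\rangle|<\alpha$ have probability at most $C\alpha$.
- The points with $r\le r_0$ and $\mathrm{dist}(\lambda_vr,Z)<\alpha$ have probability at most $C\alpha r_0$. Indeed, since $0\notin Z$, such points occur only if $|\lambda_v|\ge c/r_0$, and they then occupy length at most $C\alpha r_0$ on the ray.

What remains of each ray is a bounded number of intervals. On each, the radial derivative is monotone, and by (16) its absolute value is at least $c\omega\alpha^5=c\alpha^{-3}$. The amplitude $rp(rv)$ has supremum and variation at most $C(1+r_0)$. Van der Corput's first-derivative estimate bounds each integral by $C(1+r_0)\alpha^3$. This proves (17).

**Uniformity.** On $\Theta\times\{\|\xi\|\le2\Omega\}$, the function $\bar\varphi$ is an average of $n$ independent terms of modulus at most one. It is $C\Omega$-Lipschitz in $(\theta,\xi)$. A net of mesh $1/(n\Omega)$ has at most $e^{Cd(\iota+L)}$ points. By Hoeffding's inequality and (17), with probability at least $1-e^{-2L}$,

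$$|\bar\varphi(\xi)|\le C(\|\xi\|/\sqrt d)^{-c}+\gamma/2 \tag{18}$$

throughout this set. Replacing a record changes $\bar\varphi$ by at most $2/n$, which we absorb into $\gamma$. Condition (3) ensures $\gamma\le1/100$. This proves (b).

**Arbitrary labels.** By (18), there is $R_1=C\sqrt d$ such that $|\bar\varphi(\xi)|$ and $|\bar\varphi(2\xi)|$ are at most $1/50$ for $R_1\le\|\xi\|\le\Omega$. For such $\xi$, put $\vartheta=\langle\xi,X\rangle-\arg\varphi(\xi)$. Then

$$(1+|\varphi(\xi)|)^2\le\mathbb E_\mu(1+\cos\vartheta)^2\le2\,\mathbb E_{\bar\mu}\big(\tfrac32+2\cos\vartheta+\tfrac12\cos2\vartheta\big)\le3.1.$$

Hence $|\varphi(\xi)|\le4/5$.

For $0<\|\xi\|<R_1$, take $k=\lceil R_1/\|\xi\|\rceil$. Apply $1-\cos kb\le k^2(1-\cos b)$ with $b=\langle\xi,X-X'\rangle$ and take expectations. This gives

$$9/25\le1-|\varphi(k\xi)|^2\le k^2(1-|\varphi(\xi)|^2).$$

Since $k\le2R_1/\|\xi\|$ and $\sigma R_1$ is a constant, (c) follows. The total failure probability is at most $2e^{-2L}\le\delta$. ∎

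### A.2 Proofs of Lemmas 4.6 and 4.7

*Proof of Lemma 4.6.* Let $\underline p(z)=\min_{|r|\le a}p^\star(z+ru)$. Its mass is at least $1-2a\|\partial_up^\star\|_1\ge1/2$. Its convolution with the uniform law on the segment $[-a,a]u$ is at most $p^\star$. Each summand can therefore be generated so that, with probability $1/2$, it contains an independent term $aVu$ with $V$ uniform on $[-1,1]$.

By Hoeffding's inequality, at least $M=4L$ summands contain such a term, except with probability $e^{-2L}$. So $Y$ is within total variation $e^{-2L}$ of $Y_0+aWu$, where $W=V_1+\dots+V_M$ is independent of $Y_0$. It suffices to prove that $\mathsf d(W,W+r)\le C|r|/\sqrt M$.

Put $a_l=1-V_l^2$ and $A=\sum_la_l$. Let $F:\mathbb R\to[0,1]$ be smooth. Write $F'=\sum_l(a_l/A)F'$ and integrate the $l$-th term by parts in $V_l$. The boundary terms vanish, and we obtain

$$\mathbb EF'(W+r)=\mathbb E[\Xi\,F(W+r)],\qquad \Xi=-\sum_l\partial_{V_l}\frac{a_l}A,\qquad|\Xi|\le\frac{2|W|+2}{A}.$$

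Let $1\le q\le L$. Then $\|W\|_{2q}\le C\sqrt{qM}$. Since $2q/M\le1/2$ and $\mathbb Ea_1^{-1/2}=\pi/2$, the AM–GM and Jensen inequalities give

$$\mathbb E(A/M)^{-2q}\le\big(\mathbb Ea_1^{-2q/M}\big)^M\le(\pi/2)^{4q}.$$

Thus $\|\Xi\|_q\le C\sqrt{q/M}$. Writing $\phi(r)=\mathbb EF(W+r)$, Hölder's inequality gives

$$|\phi'(r)|\le\|\Xi\|_q\,\phi(r)^{1-1/q}\le C\sqrt{q/M}\,\big(\phi(r)+e^{-q}\big).$$

Integrate this bound on the derivative of $\ln(\phi+e^{-q})$. Since $W$ has a density, the result extends from smooth $F$ to indicators. ∎

*Proof of Lemma 4.7.* Let $P,P'$ be the conditional laws at one step, and put $\mathcal L=\ln(P/P')$. Fix $q\in[1,L]$, and let $a=h\sqrt q$ and $E=\{\mathcal L>2a\}$. Then

$$P(E)+e^{-q}\le e^a\big(P'(E)+e^{-q}\big)\le e^{-a}P(E)+e^{a-q}.$$

Hence $P'(E)\le P(E)\le e^{a-q}\le2e^{-q}$. By symmetry, the event $|\mathcal L|>2h\sqrt q$ has probability at most $4e^{-q}$ under both laws.

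Let $E_0=\{|\mathcal L|\le2h\sqrt L\}$. The variable $\mathcal L\mathbf 1_{E_0}$ is sub-Gaussian with parameter $Ch$. On $E_0$ we have $\mathcal L\le1-e^{-\mathcal L}+\mathcal L^2$, so

$$\mathbb E_P[\mathcal L\mathbf 1_{E_0}]\le P(E_0)-P'(E_0)+Ch^2\le4e^{-L}+Ch^2.$$

The truncation has no effect at any of the $T$ steps, except with probability $4Te^{-L}\le\delta/4$. By the sub-Gaussian Azuma inequality, the sum of the truncated losses is at most

$$4Te^{-L}+CTh^2+Ch\sqrt{T\ln(4/\delta)},$$

except with probability $\delta/4$. The first term is at most $4/n\le4h$. The total privacy loss therefore exceeds $\epsilon'$ with probability at most $\delta/2$. The same argument applies with the two processes exchanged. ∎
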